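# A Majorizing Measure Theorem for Contextual Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider contextual search, where a learner guesses the value of an unknown function at adversarial contexts and hears only whether each guess was too high or too low. For general hypothesis classes, known guarantees use covering numbers in the uniform metric. First, we determine the best guarantee that this metric can give. For every compact metric space, horizon and noise level, the minimax loss of the hardest class with that geometry is a truncated majorizing measure functional, up to constant factors. Corruptions add a linear term, and without noise even exact labels do not improve the rate. Second, we give a sharper bound for classes that are easy to learn from interval targets. Finally, we show that both bounds are tight for Lipschitz functions on $[0,1]^d$ with $d\ge3$ and loss $|y-y'|^d$. The optimal total loss is $\Theta(1)$ with exact or interval labels, $\Theta(\log\log T/\log\log\log T)$ with truthful bits, and $\Theta(\log\log T)$ with noisy bits.

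## 1 Introduction

In many prediction tasks the label is never shown. A seller sees whether a price was accepted, and a physician sees whether a dose was too strong. Contextual search models such tasks as online regression with one comparison per round. The comparisons may be noisy, and the hypothesis class may fit them only approximately.

A natural strategy for a general class is to discretize it at several scales. Liu, Paes Leme and Schneider (2021) did this for classes of covering dimension $k$. They obtained total loss $O(k^2)$, and $O(k\log T)$ with noise. For exact labels, Doron-Arad, Mehalel and Mossel (2026) bounded the loss by an entropy integral. They showed that this integral can diverge while the optimal loss is finite. They also asked whether a bound of this kind survives, with linear dependence on $L$, when the best hypothesis has total loss $L$. These results leave a basic problem open: *what is the optimal loss guarantee in terms of the metric geometry of the class?*

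We settle it using an idea that Pukdee, Ke and Gupta (2025) developed for statistical regression with interval targets. Under a Lipschitz condition, information at one point induces an interval at nearby points, and a prediction can be scored by its distance to that interval, the *projection loss*. We apply this in the space of hypotheses. A hypothesis near the target induces an interval containing the true value, so it can safely object to any guess outside that interval.

### 1.1 Summary of contributions

- First, we give a deterministic algorithm whose loss is bounded by a truncated majorizing measure functional plus the amount of corruption (Theorem 4.1). We prove a matching lower bound for **every** compact metric space, horizon, noise level and corruption budget (Theorem 4.2). The upper bound answers the question of Doron-Arad et al. for all losses $|y-y'|^p$ with $p\ge1$, using one bit per label.
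- Second, we show how a learner for interval targets speeds up noiseless search (Theorem 5.1).
- We apply both results to Lipschitz functions at the critical exponent. There they give tight rates, exponentially smaller than the entropy integral, and separate three kinds of feedback (Theorem 6.1).

### 1.2 Related work

The two papers above are the closest to ours. Our functional is at most a constant times the entropy integral, so Theorem 4.1 implies their metric bounds for power losses. The exact-label game is characterized class by class through tree dimensions (Liu et al., 2021; Attias et al., 2023). Those dimensions do not control one-bit feedback, as Theorem 6.1 illustrates.

Mao, Paes Leme and Schneider (2018) introduced contextual search for Lipschitz functions. With absolute loss and $C$ flipped bits, Zuo (2024) obtained $O(C\log T+T^{1-1/d})$ for $d\ge2$. We remove the factor $\log T$. With exact labels, the loss $|y-y'|^p$ has bounded total for $p>d$ and unbounded total for $p<d$ (Geneson and Zhou, 2023). The revised version of Doron-Arad et al. (2026) shows that it is also bounded for $p=d\ge3$.

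For linear functions on the Euclidean ball, Cosson et al. (2026) obtained the optimal loss $O(\sqrt d)$, and Sakaue (2026) obtained optimal rates under noise. These bounds exploit linearity and are smaller than any bound based on the metric alone. Appendix A credits the techniques that we borrow.

### 1.3 Preliminaries and notation

Let $(\mathcal M,\rho)$ be a compact metric space of diameter $D>0$, with closed balls $B(\theta,r)$. Fix $p\ge1$. A *context* is a 1-Lipschitz function $x:\mathcal M\to\mathbb R$, and a problem is specified by a set of allowed contexts.

A hypothesis class that is compact in the uniform metric is a special case, with evaluation maps as contexts. If all contexts are allowed, then $\sup_x|x(\theta)-x(\theta')|=\rho(\theta,\theta')$. That problem is therefore the hardest class isometric to $\mathcal M$.

The projection loss of a value $v$ onto a closed interval $I$ is $\pi(v,I)=\operatorname{dist}(v,I)^p$.

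**Contextual search.** A target $\theta\in\mathcal M$ is fixed in advance. In round $t=1,\dots,T$:

1. The adversary shows a context $x_t$.
2. The learner guesses $y_t$ and incurs the unseen loss $|u_t|^p$, where $u_t=x_t(\theta)-y_t$.
3. The adversary sees $y_t$ and picks $s_t\in\{\pm1\}$. This names the half-line $H_t=\{v:s_t(v-y_t)\ge0\}$.
4. The learner sees $\sigma_t=s_t\xi_t$, where $\xi_t$ is a fresh independent sign with known mean $\kappa\in(0,1]$.

The *corruption* is $\mathcal C=\sum_t\pi(x_t(\theta),H_t)$. Feedback is *truthful* if $\kappa=1$ and $\mathcal C=0$. Our upper bounds allow arbitrary tie-breaking. Our lower bounds use $s_t=+1$ at ties.

**Interval targets.** In this variant, the learner predicts $h_t$, receives a closed, possibly unbounded interval $I_t\ni x_t(\theta)$, and pays $\pi(h_t,I_t)$. Exact labels are the case of one-point intervals.

**The functional.** For a Borel probability measure $\mu$ on $\mathcal M$ and $N\in(0,\infty]$, let
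$$\Gamma_N(\mu,\theta)=\int_0^D\min\Big\{N,\ \log\frac{e}{\mu(B(\theta,r))}\Big\}\,d(r^p),\qquad \Gamma_N=\inf_\mu\sup_\theta\Gamma_N(\mu,\theta).$$
For $p=1$, $\Gamma_\infty$ is equivalent to Talagrand's $\gamma_1(\mathcal M,\rho)$ (Talagrand, 2001); we do not use this fact. The definition gives
$$D^p\min\{N,1\}\le\Gamma_N\le D^pN,\qquad \Gamma_{2N}\le2\Gamma_N. \tag{1}$$

The symbols $\lesssim$ and $\asymp$ hide constants depending only on $p$, and also on $d$ for classes on $[0,1]^d$. In algorithms and proofs we rescale to $D=1$ and write $r_j=2^{-j}$ and $m_j=\mu(B(\theta,r_j))$.

## 2 Searching using a projection loss

**Definition 2.1 (Induced interval and vote).** Given a context $x$, the interval induced by $z\in\mathcal M$ at scale $j\ge1$ is $I_{z,j}=[x(z)-2r_j,\ x(z)+2r_j]$. Its vote on a guess $y$ is
$$b_{z,j}(y)=\operatorname{sgn}(x(z)-y)\,\min\{1,\ \operatorname{dist}(y,I_{z,j})/r_j\}.$$

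A vote is zero inside the interval and points toward the interval from outside.

**Algorithm 1.** Fix a prior $\mu$, set $\eta=\kappa/2$, and start with weights $w_1(z,j)=2^{-j}$. In round $t$, compute the votes $b^t_{z,j}$ for $x_t$. Guess a point $y_t\in[\min x_t,\max x_t]$ satisfying
$$\sum_{j\ge1}\int w_t(z,j)\,b^t_{z,j}(y_t)\,d\mu(z)=0. \tag{2}$$
Then set $w_{t+1}(z,j)=w_t(z,j)\big(1+\eta\sigma_tb^t_{z,j}(y_t)\big)$.

**Proposition 2.2.** *Equation (2) has a solution, and $\sum_j\int w_t(z,j)\,d\mu(z)=1$ for every $t$.*

*Proof.* Suppose the total weight is 1. The left side of (2) is continuous in the guess by dominated convergence. It is nonnegative at $\min x_t$ and nonpositive at $\max x_t$, so it has a zero. By (2), the update preserves the total weight for either value of $\sigma_t$. ∎

## 3 Properties of induced intervals

### 3.1 Intervals induced near the target

**Proposition 3.1.** *If $\rho(z,\theta)\le r_j$ and $u=x(\theta)-y$, then*
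$$1[|u|\ge4r_j]\ \le\ |b_{z,j}(y)|\ \le\ 1[|u|>r_j].$$
*Moreover, a nonzero vote has the sign of $u$.*

*Proof.* We have $|x(z)-x(\theta)|\le r_j$. A nonzero vote requires $|x(z)-y|>2r_j$, which gives the upper bound and the sign. If $|u|\ge4r_j$, then $|x(z)-y|\ge3r_j$, so the vote has size 1. ∎

Thus approximating the target costs nothing in rounds where the guess is already accurate. This lets us count the errors at each scale separately.

**Theorem 3.2.** *If $m_j>0$, then Algorithm 1 satisfies*
$$\mathbb E\,\#\{t:|u_t|\ge4r_j\}\le\frac4{\kappa^2}\log\frac{2^j}{m_j}+4\,\mathbb E\,\#\{t:s_tu_t<0,\ |u_t|>r_j\}.$$

The proof is in Appendix C.1.

### 3.2 Targets that a context can separate

Distance is the only constraint that the Lipschitz condition imposes. If two sets $A,A'$ are at distance at least $\delta$, then the context $\min\{\delta,\rho(\cdot,A)\}$ equals $0$ on $A$ and $\delta$ on $A'$.

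**Definition 3.3 (Margin tree).** A margin tree is a finite binary tree whose leaves are points of $\mathcal M$. Each internal node $v$ has a margin $\delta_v>0$, and its left leaves are at distance at least $\delta_v$ from its right leaves. The *value* of the tree is the minimum of $\sum_v\delta_v^p$ over root-to-leaf paths. Let $V_n$ be the supremum of the values of margin trees of depth at most $n$.

**Proposition 3.4.** *For every integer $n\ge1$, we have $\Gamma_n\lesssim V_n$.*

The proof is in Appendix C.3.

## 4 Main results

We first state the guarantee and then show that it is optimal for every geometry.

**Theorem 4.1 (Upper bound).** *For any set of contexts, Algorithm 1 with a suitable prior satisfies*
$$\mathbb E\sum_{t=1}^T|u_t|^p\ \lesssim\ \underbrace{\kappa^{-2}\,\Gamma_{\kappa^2T}}_{(a)}+\underbrace{\mathbb E\,\mathcal C}_{(b)}.$$
*The algorithm does not need to know the corruption.*

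**Interpretation.** The bound has two parts.

(a) This is the cost of locating the target. The $T$ noisy comparisons carry about $\kappa^2T$ bits, which sets the truncation level. Each bit takes about $\kappa^{-2}$ rounds.

(b) This is the projection loss of the target. A false answer about a nearly correct guess costs little.

**Theorem 4.2 (Matching lower bound).** *Allow all contexts on $\mathcal M$. For all $T\ge1$, $\kappa\in(0,1]$ and $C\ge0$, the minimax expected loss of randomized learners against adversaries with $\mathcal C\le C$ is*
$$\asymp\ \kappa^{-2}\,\Gamma_{\kappa^2T}+\min\{C,\ TD^p\}.$$
*With exact, uncorrupted labels it is $\asymp\Gamma_T$. In either model, the loss is bounded uniformly in $T$ if and only if $\Gamma_\infty<\infty$.*

**Interpretation.** The constants do not depend on $\mathcal M$. Hence no bound that depends only on the uniform metric improves on Theorem 4.1 by more than a constant factor, on any space.

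Let $\mathcal N(r)$ be the covering number of $\mathcal M$. Let $\mathcal L_d$ be the class of functions $[0,1]^d\to[0,1]$ that are 1-Lipschitz in the Euclidean norm.

**Corollary 4.3.**

*(i) We have $\Gamma_N\lesssim\int_0^D\min\{N,\log(e\mathcal N(r))\}\,d(r^p)$.*

*(ii) Let $v_1,\dots,v_T$ be arbitrary real labels. Given only the signs of $v_t-y_t$, Algorithm 1 with $\kappa=1$ satisfies*
$$\sum_t|y_t-v_t|^p\lesssim\Gamma_T+\min_\theta\sum_t|x_t(\theta)-v_t|^p.$$

*(iii) For $\mathcal L_d$ with $d\ge2$, absolute loss and an unknown number $C$ of flipped bits, the total loss is $O(C+T^{1-1/d})$.*

The proofs are in Appendices C.2 and C.4.

## 5 Searching using an interval learner

Algorithm 1 increases a weight by at most a constant factor per round. With truthful feedback we can increase it faster. We test a guess at some distance from the prediction of an interval learner. A successful test charges projection loss to that learner, and this pays for the added weight.

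Let $\mathsf A$ be a deterministic learner whose total projection loss is at most $W$ on every sequence of at most $T$ interval targets. We may clip its predictions to $[\min x_t,\max x_t]$, since clipping moves them toward the true value.

**Algorithm 2.** Maintain a measure $w$ on pairs $(z,j)$ with $j\ge1$, initially $r_j^p\,d\mu(z)$ at scale $j$. In round $t$:

1. Obtain the prediction $h_t$ of $\mathsf A$ and draw a uniform sign $\epsilon_t$.
2. Let $E_t(a)=\{(z,j):\epsilon_t(x_t(z)-h_t)-r_j>a\}$. Let $a_t$ be the least $a\ge0$ with $w(E_t(a))\le a^p$.
3. Guess $y_t=h_t+\epsilon_ta_t/2$.
4. If $\sigma_t=\epsilon_t$, multiply $w$ by $K$ on $E_t(a_t)$ and give $\mathsf A$ the example $(x_t,H_t)$. Otherwise, set $w$ to zero on $E_t(a_t/2)$ and omit this round from the history of $\mathsf A$.

The number $a_t$ exists because $w(E_t(a))$ is nonincreasing and right-continuous in $a$, and vanishes at $a=1$.

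**Theorem 5.1.** *With truthful feedback, any $K\ge2$ and a suitable prior, Algorithm 2 satisfies*
$$\mathbb E\sum_{t=1}^T|u_t|^p\lesssim D^p+KW+\frac{\Gamma_{T\log K}}{\log K}.$$

The proof is in Appendix C.5.

## 6 Lipschitz functions at the critical exponent

We now take $\mathcal M=\mathcal L_d$ with the uniform metric, and allow only point evaluations as contexts.

**Theorem 6.1.** *Let $p=d\ge3$ and $\mathcal C=0$. For sufficiently large $\kappa^2T$, the minimax expected loss is as follows.*

| Feedback | Minimax loss |
|---|---|
| Exact labels or interval targets | $\Theta(1)$ |
| Truthful bits | $\Theta(\log\log T/\log\log\log T)$ |
| Noisy bits, $\kappa\le1/2$ | $\Theta(\kappa^{-2}\log\log(\kappa^2T))$ |

The exact-label entry is due to Doron-Arad et al. (2026). For this class, the truncated entropy integral has order $\log N$. The upper bounds follow instead from the next result.

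**Proposition 6.2.** *For $p=d\ge3$, the class $\mathcal L_d$ has an interval learner with $W\lesssim1$. Moreover, $\Gamma_N\lesssim\log\log N$ for $N\ge16$.*

Its proof uses another argument of Pukdee et al. (2025, Section 3): a Lipschitz function that deviates at one point must also deviate nearby, so an integral bound controls pointwise deviations. Appendix D contains the proofs.

## 7 Conclusion

Induced intervals allow one algorithm to search at all scales at once. Its loss is a majorizing measure functional, and no better guarantee follows from the uniform metric. For Lipschitz functions at the critical exponent in dimension at least three, the same functional gives the exact order of the loss under noise. Efficient implementations and the critical case $d=2$ remain to be studied.

## A Additional related work

**Weighting methods.** Choosing a guess that preserves total weight is defensive forecasting (Vovk et al., 2005). The linear update is the Prod update of Cesa-Bianchi et al. (2007). Paes Leme et al. (2022) used density updates for corrupted linear search. Liu et al. (2021) used margins around approximate hypotheses and tests on a randomly chosen side.

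**Chaining.** The greedy partition in Appendix C.3 is Talagrand's (1996), with tree values in place of Gaussian suprema. Gaillard and Gerchinovitz (2015) and Block et al. (2021) used chaining and majorizing measures for online learning with full feedback.

**Energy and compression.** Appendix D.1 uses an energy potential in the manner of Kimber and Long (1995). It then describes a function by the errors of a learner, as in sample compression (Littlestone and Warmuth, 1986).

## B Limitations

Theorem 4.2 is optimal for each metric space, but it does not characterize each hypothesis class. A class with restricted contexts, such as the linear class, can be easier than its metric suggests. The algorithms use integrals over $\mathcal M$, and we make no claim about running time. Algorithm 1 uses the noise level $\kappa$. Corollary 4.3(ii) covers power losses on the real line, whereas Doron-Arad et al. also consider abstract label spaces.

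## C Additional proofs

### C.1 Proof of Theorem 3.2

Let $Z$ have law $\mu$ conditioned on $B(\theta,r_j)$. Proposition 2.2 gives $\mathbb E_Z\,w_{T+1}(Z,j)\le1/m_j$. By Jensen's inequality, on every run,
$$\sum_t\mathbb E_Z\log\big(1+\eta\sigma_tb^t_{Z,j}(y_t)\big)\le\log(2^j/m_j).$$
Put $\beta_t=\mathbb E_Z|b^t_{Z,j}(y_t)|$. We use $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, the inequality $b^2\le|b|$, and the sign statement of Proposition 3.1. These give
$$\sum_t\beta_t\big(\eta\sigma_t\operatorname{sgn}(u_t)-\eta^2\big)\le\log(2^j/m_j).$$

Conditionally on everything before $\xi_t$ is drawn, $\sigma_t$ has mean $\kappa s_t$. When $\beta_t>0$, we have $s_t\operatorname{sgn}(u_t)=1-2\cdot1[s_tu_t<0]$. Taking expectations with $\eta=\kappa/2$ yields
$$\frac{\kappa^2}4\,\mathbb E\sum_t\beta_t\le\log\frac{2^j}{m_j}+\kappa^2\,\mathbb E\sum_t\beta_t1[s_tu_t<0].$$
The two bounds on $\beta_t$ from Proposition 3.1 finish the proof. ∎

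### C.2 Proofs of Theorem 4.1 and Corollary 4.3

We first note that
$$\sum_{j\ge1}r_j^p\min\{N,\ j+\log(1/m_j)\}\le4\,\Gamma_N(\mu,\theta). \tag{3}$$
Indeed, the minimum is at most $j\min\{N,1\}+\min\{N,\log(1/m_j)\}$. For the first part, $\sum_jjr_j^p\le2$. For the second, the interval $(r_{j+1},r_j]$ has $d(r^p)$-measure at least $r_j^p/2$, and $\mu(B(\theta,r))\le m_j$ on it.

For $|u|\le1$ we have
$$|u|^p\le8^p\sum_jr_j^p\,1[|u|\ge4r_j],\qquad\sum_jr_j^p\,1[|u|>r_j]\le2|u|^p.$$
Also $|u_t|\le1$ and $\mathcal C=\sum_t|u_t|^p1[s_tu_t<0]$.

The count in Theorem 3.2 is at most $T$. We may therefore replace its first term by $4\kappa^{-2}\min\{\kappa^2T,\log(2^j/m_j)\}$, which also covers $m_j=0$. Multiply by $r_j^p$, sum over $j$ and apply (3):
$$\mathbb E\sum_t|u_t|^p\lesssim\kappa^{-2}\,\Gamma_{\kappa^2T}(\mu,\theta)+\mathbb E\,\mathcal C.$$
A prior within a factor 2 of the infimum proves Theorem 4.1.

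For (i), mix the uniform measures on minimal $r_j$-nets with weights $2^{-j}$. For $r\in[r_j,2r_j]$ this gives $\log(e/\mu(B(\theta,r)))\le j+\log(e\mathcal N(r_j))$. Now sum as in (3).

For (ii), let $s_t$ be the sign of $v_t-y_t$. Then $v_t\in H_t$, so $\pi(x_t(\theta),H_t)\le|x_t(\theta)-v_t|^p$. With $\kappa=1$ the run is deterministic, so Theorem 4.1 holds for all $\theta$ at once. The triangle inequality gives the claim.

For (iii), each flipped bit adds at most 1 to $\mathcal C$. The class $\mathcal L_d$ has $\log\mathcal N(r)\lesssim r^{-d}$ (Kolmogorov and Tikhomirov, 1961). Hence (i) gives $\Gamma_T\lesssim\int_0^1\min\{T,r^{-d}\}\,dr\lesssim T^{1-1/d}$. ∎

### C.3 Proof of Proposition 3.4

**Step 1: Replace the depth limit by a margin limit.** Since $D=1$, we have $1\le V_n\le n$. Let $\tau=2V_n/n$. For nonempty $A\subseteq\mathcal M$, let $V(A)$ be the supremum of the values of margin trees of any depth with leaves in $A$ and all $\delta_v^p\ge\tau$.

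Take such a tree, of value $\lambda$, and replace each node at depth $n$ by one of its descendant leaves. The result has depth at most $n$ and value at least $\min\{\lambda,n\tau\}=\min\{\lambda,2V_n\}$. This forces $\lambda\le V_n$. Therefore $V(\mathcal M)\le V_n$.

**Step 2: Build partitions.** Put $q_j=4^{-j}$. Let $J$ be the largest $j\ge1$ with $(q_j/2)^p\ge\tau$, or $0$ if there is none. Start with the single cell $\mathcal M$. For $j=1,\dots,J$, split each cell of level $j-1$ as follows.

Choose $z_i$ in the part not yet removed, so that $V(B(z_i,q_{j+1}))$ is within $q_j^p$ of its supremum over that part. Remove the remaining points in $B(z_i,q_j)$. They form the child with index $i$ and center $z_i$.

The centers are more than $q_j$ apart, so the process stops by compactness. Cells of level $j$ have diameter at most $2q_j$.

**Step 3: Bound the indices.** Fix $\theta$, and let $i_j$ be the index of its cell at level $j$. The point $\theta$ was available when each of $z_1,\dots,z_{i_j}$ was chosen. Hence
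$$V(B(z_l,q_{j+1}))\ge V(B(\theta,q_{j+1}))-q_j^p\qquad(l\le i_j).$$
These $i_j$ balls are at mutual distance at least $q_j/2$. They lie in $B(\theta,q_{j-2})$, because $2q_{j-1}+q_{j+1}\le q_{j-2}$.

Take nearly optimal trees in $2^{\lfloor\log_2i_j\rfloor}$ of the balls, and join them by a complete binary tree with margins $q_j/2$. This shows
$$V(B(\theta,q_{j-2}))\ge(q_j/2)^p\lfloor\log_2i_j\rfloor+V(B(\theta,q_{j+1}))-q_j^p.$$
On summing over $j$, the values of $V$ telescope and leave at most $3V(\mathcal M)$. Since $V_n\ge1$,
$$\sum_{j\le J}q_j^p\log i_j\lesssim V_n. \tag{4}$$

**Step 4: Build the prior.** Give the center of the cell with indices $(i_1,\dots,i_j)$ the mass $2^{-j}\prod_{k\le j}(2i_k^2)^{-1}$. Since $\sum_i(2i^2)^{-1}<1$, the total is at most 1. Put the remaining mass anywhere.

For $r\ge q_j$, the ball $B(\theta,r)$ contains the center of the level-$j$ cell of $\theta$. Thus
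$$\Gamma_n(\mu,\theta)\le nq_J^p+\sum_{j=1}^Jq_{j-1}^p\Big(1+2j+2\sum_{k\le j}\log i_k\Big).$$
The choice of $J$ gives $nq_J^p\le8^pn\tau\lesssim V_n$. Exchanging the sums and applying (4) bounds the rest by a constant times $V_n$. ∎

### C.4 Proof of Theorem 4.2

The upper bounds follow from Theorem 4.1 and the trivial bound $TD^p$. For the lower bounds, note that when $\kappa\le1/2$, the KL divergence between the laws of one noisy answer under two targets is at most
$$\kappa\log\frac{1+\kappa}{1-\kappa}\le4\kappa^2. \tag{5}$$

**Noise.** Let $\ell=\lceil1/(8\kappa^2)\rceil$, so that $1/(8\kappa^2)\le\ell\le\kappa^{-2}$. Suppose $T\ge\ell$, and take a margin tree of depth at most $n=\lfloor T/\ell\rfloor$. Choose a path by fair coins, and let $\theta$ be its leaf.

At each node $v$ of the path, show the context $\min\{\delta_v,\rho(\cdot,A_v)\}$ for $\ell$ rounds, where $A_v$ is the set of left leaves of $v$. Use no corruption. Fill any remaining rounds with a constant context.

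The true value at $v$ is $0$ or $\delta_v$, according to a coin independent of the earlier history. Before each guess at $v$, the learner has at most $\ell-1$ answers about this coin, and none if $\kappa>1/2$. By (5) and the chain rule, the KL divergence between the two laws of these answers is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Each guess therefore errs by at least $\delta_v/2$ with probability at least $1/4$. Taking the supremum over trees, the minimax loss is
$$\gtrsim\ell V_n\gtrsim\kappa^{-2}\Gamma_n\gtrsim\kappa^{-2}\Gamma_{\kappa^2T}.$$
Here we used Proposition 3.4, the inequality $\kappa^2T\le2n$, and (1).

If $T<\ell$, use one node of margin 1 for all $T$ rounds. The loss is $\gtrsim T\ge\kappa^{-2}\Gamma_{\kappa^2T}$.

**Exact labels.** Use the same construction with $\ell=1$. A label reveals only the current coin, so the loss is $\gtrsim V_T\gtrsim\Gamma_T$.

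**Corruption.** Take $\theta_0,\theta_1$ at distance 1. Show $\rho(\cdot,\theta_0)$ for $\min\{T,\lfloor C\rfloor\}$ rounds, always choosing the sign that is correct for $\theta_1$. Under either target, the corruption is at most $C$ and the observations have the same law. The average loss over the two targets is at least $2^{-p}$ per round. When $C<1$, the first term of the theorem dominates by (1).

**Bounded loss.** It remains to show that $\Gamma_\infty=\sup_{N<\infty}\Gamma_N$. Take priors $\mu_N$ within $1/N$ of optimal, and a weak subsequential limit $\mu$. Along this subsequence, every closed ball satisfies $\mu(B)\ge\limsup\mu_N(B)$. Fatou's lemma gives $\Gamma_\infty(\mu,\theta)\le\sup_N\Gamma_N$ for every $\theta$. The reverse inequality is immediate. ∎

### C.5 Proof of Theorem 5.1

**Step 1: Bound the test distances.** Call a round a *success* if $\sigma_t=\epsilon_t$. A success costs $\mathsf A$ the projection loss $(a_t/2)^p$. So the sum of $a_t^p$ over successes is at most $2^pW$.

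The total mass of $w$ starts at no more than 1. A success adds at most $Ka_t^p$. A failure removes at least $(a_t/2)^p$, by minimality of $a_t$. Since the mass stays nonnegative,
$$\sum_ta_t^p\lesssim1+KW. \tag{6}$$

**Step 2: Weight near the target is never removed.** Let $S_j=B(\theta,r_j)\times\{j\}$ and $e_t=x_t(\theta)-h_t$. If $S_j$ meets $E_t(a_t/2)$, then $\epsilon_te_t>a_t/2$, so the round is a success. Hence $w(S_j)$, initially $r_j^pm_j$, never decreases.

**Step 3: Count the large errors.** The sign $\epsilon_t$ is drawn after $e_t$ is determined, so
$$\mathbb E\sum_t|e_t|^p=2\,\mathbb E\sum_t|e_t|^p\,1[\epsilon_te_t>0].$$
Consider a round with $\epsilon_te_t>0$, and choose $j$ with $4r_j\le|e_t|<8r_j$. If $a_t\ge r_j$, then $|e_t|\le8a_t$, and (6) accounts for the round.

If $a_t<r_j$, then $S_j\subseteq E_t(a_t)$ and the round is a success. Thus $w(S_j)\le a_t^p<r_j^p$ before the round, and $w(S_j)$ is then multiplied by $K$. This happens at most $\min\{T,\ 1+\log(1/m_j)/\log K\}$ times.

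By (3), rounds of the second kind contribute $\lesssim1+\Gamma_{T\log K}(\mu,\theta)/\log K$. Finally, $|u_t|\le|e_t|+a_t$, and we choose a nearly optimal prior. ∎

## D Proofs for Lipschitz functions

### D.1 Proof of Proposition 6.2

**Step 1: An interval learner.** Write $\|g\|_H^2=\int_{[0,1]^d}(g^2+|\nabla g|^2)$. Let $g$ be a difference of two members of $\mathcal L_d$, and put $a=\|g\|_\infty\le1$. Then $|g|\ge a/2$ within distance $a/4$ of a maximizer. That part of the cube has volume $\gtrsim a^d$. For $d\ge3$, the Sobolev inequality $\|g\|_{L^{2d/(d-2)}}\lesssim\|g\|_H$ gives
$$\|g\|_H^2\gtrsim a^2\cdot a^{d-2}=\|g\|_\infty^d. \tag{7}$$

For a feasible set $S$ of examples $(x,I)$, let $h_S$ minimize $\|\cdot\|_H$ among the members of $\mathcal L_d$ with $h(x)\in I$ for all $(x,I)\in S$. The feasible functions form a convex set, which is closed in this Hilbert norm by the Arzelà–Ascoli theorem. So $h_S$ exists and is unique.

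If $S'=S\cup\{(x,I)\}$ is feasible, then $\langle h_S,h_{S'}-h_S\rangle_H\ge0$. By (7),
$$\|h_{S'}\|_H^2-\|h_S\|_H^2\ge\|h_{S'}-h_S\|_H^2\gtrsim\pi(h_S(x),I).$$
All these squared norms lie in $[0,2]$. Predicting with $h_S$ therefore gives $W\lesssim1$.

**Step 2: Describe a target by interval examples.** Let $G_j$ be an $r_j$-net of the cube with $|G_j|\asymp2^{jd}$. Fix $f\in\mathcal L_d$ and start with $S=\emptyset$. In stage $j=1,2,\dots$, repeat the following while some $x\in G_j$ has $|h_S(x)-f(x)|>2r_j$: add $(x,I)$ to $S$, where $I\ni f(x)$ is a closed dyadic interval of length $r_j$.

Each addition has projection loss at least $r_j^d$. So the numbers $k_j$ of additions satisfy $\sum_jk_jr_j^d\le W$.

After stage $j$, the Lipschitz condition gives $\|h_S-f\|_\infty\le4r_j$. This also holds at the start, with $j=0$. Hence, given the examples before stage $j$, at most 18 intervals can be added at each point of $G_j$. The additions of stage $j$ thus form a $k_j$-element subset of a known list of $n_j=18|G_j|$ examples. The ratios $\alpha_j=k_j/n_j$ satisfy $\sum_j\alpha_j\lesssim1$.

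**Step 3: Build the prior.** Run the stages at random. In stage $j$, choose a size uniformly from $\{0,\dots,n_j\}$, and then a uniform subset of the list of that size. Let $\mu_j$ be the law of $h_S$ after stage $j$, using the zero function if $S$ is infeasible. Put $\mu=\sum_j2^{-j}\mu_j$.

The random run reproduces the first $j$ stages for $f$ with probability $\prod_{i\le j}\big[(n_i+1)\binom{n_i}{k_i}\big]^{-1}$. Therefore
$$\log\frac e{\mu(B(f,4r_j))}\lesssim j^2+\sum_{i\le j}n_i\alpha_i\log(e/\alpha_i).$$

Let $J=\lceil\log_2N\rceil$. Use this bound on $[4r_j,8r_j]$ for $3\le j\le J$, and use the bound $N$ below $4r_J$. Exchanging sums gives
$$\Gamma_N(\mu,f)\lesssim1+\sum_{i\le J}\alpha_i\log(e/\alpha_i).$$
By concavity, $\alpha\log(e/\alpha)\le\alpha\log J+1/J$. So the right side is $\lesssim\log J$. ∎

### D.2 Proof of Theorem 6.1

The first row follows from Proposition 6.2, since a single exact label already forces constant loss. The other upper bounds follow from Theorem 4.1 and from Theorem 5.1 with $K=\sqrt{\log\log T}$. We prove the two remaining lower bounds.

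**Step 1: Reduce to a search for one number.** Let $b$ be an even positive integer. Let $a$ be a random height in $\{0\}\cup[1/b,1]$ with $0<\omega:=\mathbb Ea^d\le3^{-d}/2$. Suppose that every strategy for guessing $a$ over $\ell$ rounds has expected total loss at least $\Lambda$. Set $J=\lfloor1/(2\cdot3^d\omega)\rfloor$. We claim that
$$\text{an adversary for }\mathcal L_d\text{ forces expected loss}\gtrsim\Lambda/\omega\text{ within }\ell b^{dJ}\text{ rounds.} \tag{8}$$

For $i=0,\dots,J-1$, divide $[0,1]^d$ into cubes of side $\lambda_i=b^{-i}$. Call a cube *free* if the function built in earlier stages vanishes on it. For each free cube, with center $c$, draw an independent copy of $a$. Add the cone $(a\lambda_i/2-|x-c|)_+$ to the function, and query $c$ for $\ell$ rounds.

The cones have disjoint open supports, so their sum $f$ lies in $\mathcal L_d$. Since $b$ is even, $c$ is a vertex of every later grid, and all later cones vanish there. Thus $f(c)=a\lambda_i/2$, with $a$ independent of the earlier history. Each free cube therefore costs at least $(\lambda_i/2)^d\Lambda$ in conditional expectation.

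A nonzero cone from stage $i$ can block only later cubes inside a concentric cube of side $a\lambda_i+2\lambda_i/b\le3a\lambda_i$. The expected blocked volume is hence always at most $J3^d\omega\le1/2$. The total expected loss is at least $J2^{-d-1}\Lambda\gtrsim\Lambda/\omega$, which proves (8).

**Step 2: Noisy bits.** Take $b=2$. Let $a=1$ with probability $\omega$ and $a=0$ otherwise, and set $\ell=\lceil\log(1/\omega)/(8\kappa^2)\rceil$.

Fix a round. Let $P_0,P_1$ be the laws of its guess under $a=0$ and $a=1$, and let $A$ be the event that the guess is at least $1/2$. By (5), $\mathrm{KL}(P_1\|P_0)\le\frac12\log(1/\omega)$. Data processing gives
$$\mathrm{KL}(P_1\|P_0)\ge P_1(A)\log\frac1{P_0(A)}-\log2.$$
So either $P_1(A)<1/2$ or $P_0(A)\ge\omega/4$. In both cases the expected loss of the round is at least $2^{-d}\omega/8$. Hence $\Lambda/\omega\gtrsim\kappa^{-2}\log(1/\omega)$.

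The number of rounds in (8) is at most $\kappa^{-2}4^{1/\omega}$. Choosing $1/\omega=\log_4(\kappa^2T)$ proves the lower bound.

**Step 3: Truthful bits.** Let $\ell$ be large and even, and put $b=\ell^{2\ell}$. Let $a$ take the values $a_k=\ell^k/b$ for $0\le k\le2\ell$, with $\Pr(a\ge a_k)=\ell^{-kd}$. Then
$$\tfrac12b^{-d}\le\Pr(a=a_k)\,a_k^d\le b^{-d},\qquad b^{-d}\le\omega\le(2\ell+1)b^{-d}.$$

By averaging over its randomness, it suffices to consider a deterministic strategy. Let $g_1,\dots,g_\ell$ be its guesses when all answers are $+1$. There are two cases.

- Suppose $g_t\le a_t$ for all $t$. Each target $a_k$ with $\ell<k\le2\ell$ produces these guesses and loses at least $(a_k/2)^d$ per round. The expected loss is at least $2^{-d-1}\ell^2b^{-d}$.
- Otherwise, let $t$ be the first index with $g_t>a_t$. The target $a_{t-1}$ answers $+1$ in all earlier rounds and then loses at least $(a_t/2)^d$. The expected loss is at least $2^{-d-1}\ell^db^{-d}$.

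Thus $\Lambda/\omega\gtrsim\ell$. Since $J\le b^d$, the number $T_0$ of rounds in (8) satisfies $\log\log T_0\lesssim\ell\log\ell$. We can therefore take $\ell\asymp\log\log T/\log\log\log T$. ∎
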